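# Semiparametric Deconvolution with an Imprecise First Stage

Claude

*Autonomous unpublished manuscript*

**Abstract**

Horrace and Parmeter recover the density of one component of a regression error by deconvolving residuals. They assume a bounded regressor, normal noise, an ordinary smooth target, pairwise independence of these three variables, and a $\sqrt n$-consistent first stage. We determine how far the last assumption can be weakened in a linear model with one regressor and a noise variance in a known compact interval. If prior information and a tail bound on the target locate the slope to within $\rho_n\ge n^{-1/2}$, then $\ln(e/\rho_n)$ replaces $\ln n$ in the minimax rate. This holds for every design when the variance is known or when $\rho_n$ is at most a negative power of $\ln n$. In the remaining range we find the exact rates for lattice designs and for continuous designs, and they differ. Thus polynomial first-stage accuracy is necessary and sufficient for the usual logarithmic rate. With only a fixed bound on the slope, no estimator is semi-uniformly consistent. The loss disappears if the regressor is independent of the whole error.

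**Keywords:** Error Component, Minimax Lower Bound, Ordinary Smooth, Pairwise Independence.

**JEL Classification No.:** C14, C21.

## 1 Introduction

In a composed error regression, $y=\beta x+u+v$, the density of $u$ is hidden both by the noise $v$ and by the unknown slope. The usual remedy is to estimate the slope and then deconvolve the residuals. Horrace and Parmeter (2008) do this when $v$ is normal with unknown variance and the characteristic function of $u$ decays like $|t|^{-\delta}$. They assume that $x$ is bounded, that $x$, $u$ and $v$ are pairwise independent, and that the slope can be estimated at rate $n^{-1/2}$. Their estimator is semi-uniformly consistent, meaning uniformly consistent over the target class for each fixed noise law. Up to powers of $\ln\ln n$, their bound on its mean integrated squared error (MISE) is $R(\ln n)$, where

$$
R(L)=\begin{cases}L^{1/2-\delta},&1<\delta<5/2,\\ L^{-2}\ln(eL),&\delta=5/2,\\ L^{-2},&\delta>5/2.\end{cases}\tag{1}
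$$

The first stage converges at a parametric rate and the second at a logarithmic one. One would therefore expect a logarithmically accurate first stage to be enough. This paper shows that it is not. Under the remaining assumptions, knowing the slope to within $n^{-\kappa}$ suffices for every $\kappa>0$, and nothing slower does. Knowing it to within $(\ln n)^{-100}$ leaves a minimax MISE of order $R(\ln\ln n)$. Knowing it only to within a constant leaves a minimax MISE bounded away from zero, even if the noise variance is known. These bounds apply to all estimators, including those that re-estimate the slope.

The reason lies in the word *pairwise*. If $x$ is independent of $\varepsilon=u+v$, a small slope error $b$ multiplies the characteristic function of $\varepsilon$ by a factor close to one at the relevant frequencies. Under pairwise independence the law of $\varepsilon$ has a normal factor, but its conditional laws given $x$ need not. Their rough parts cancel when averaged over $x$, and a slope error spoils the cancellation. We show that the remainder can be designed to imitate a change in the target density at frequencies of order $\sqrt{\ln(1/b)}$.

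A tail bound on $u$ can substitute for prior knowledge of the slope, and our main theorem covers both kinds of information. It also reveals an arithmetic effect. Suppose that only a fixed bound on the slope is available. The noise variance is then not uniformly estimable if the regressor has a density. If the regressor is a dummy variable, it is estimable at the exact rate $1/\ln\ln n$.

Section 2 reviews earlier work. Section 3 gives the model, the lemmas and the theorems. Section 4 evaluates the rates in examples, and Section 5 concludes. Proofs are in the Appendix.

## 2 Residual Deconvolution – What Is Known

For directly observed errors and known normal noise, Carroll and Hall (1988) and Fan (1991, 1993) establish logarithmic lower bounds by perturbing the target at high frequencies. Matias (2002), Butucea and Matias (2005) and Meister (2006) allow an unknown noise level. Meister treats the class of targets used here and shows that his estimator is nearly rate optimal when the variance lies in a known compact interval. Lower bounds in this literature let the target absorb a small normal factor at low frequencies; see also Belomestny, Trabs and Tsybakov (2019). We borrow both perturbations, together with the two-point method (Tsybakov, 2009, Chapter 2). Schwarz and Van Bellegem (2010) and Kneip, Simar and Van Keilegom (2015) identify the variance from support restrictions instead.

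Deconvolution of residuals appears in Horowitz and Markatou (1996) for panels, in Horrace and Parmeter (2008) for cross-sections, and in Cai, Horrace and Parmeter (2020) for Laplace noise. There the first stage is fast enough to be negligible. We know of no earlier minimax lower bound for normal deconvolution in which the accuracy of the first stage determines the rate.

Several of our other ingredients are familiar. The second-stage estimator is that of Meister and of Horrace and Parmeter, with different tuning. The first stage winsorizes the response, a common treatment of heavy tails (see the discussion in Athey et al., 2021). That a difference of means can be recovered when the means themselves do not exist goes back to Simons (1977). Adding a term with vanishing marginals to a product density is the classical way to obtain pairwise independence. Our contribution is the construction in Lemma 3.2, which turns a slope error into a prescribed change in the target, and the exact rates that follow from it.

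## 3 The minimax problem

The triples $(x_j,u_j,v_j)$ are independent copies of $(x,u,v)$. We observe $(x_j,y_j)$, where

$$
y_j=\beta x_j+\varepsilon_j,\qquad \varepsilon_j=u_j+v_j,\qquad j=1,\dots,n.\tag{2}
$$

Any intercept is absorbed in $u$. Characteristic functions are written $h_x,h_u,h_\varepsilon$. The $N(0,\sigma^2)$ density is $\phi_\sigma$, and $\|\cdot\|$ is the $L_2$ norm.

**Assumption 3.1** *The variables $x$, $u$ and $v$ are pairwise independent.*

**Assumption 3.2** *$v\sim N(0,\sigma^2)$ with $\sigma^2\in\Sigma=[\underline\sigma^2,\bar\sigma^2]\subset(0,\infty)$.*

The variance is *known* if $\underline\sigma=\bar\sigma$ and *unknown* otherwise.

**Assumption 3.3** *$u$ has a density $f_u$ and, for fixed $\delta>1$, $T>0$ and $C_2>C_1>0$,*

$$
C_1|t|^{-\delta}\le|h_u(t)|\le C_2|t|^{-\delta}\qquad(|t|\ge T).\tag{3}
$$

*The class is nondegenerate: some bounded density $f_*$ with $f_*(z)=O(z^{-4})$ satisfies (3) strictly, that is, with a larger $C_1$ and a smaller $C_2$.*

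Some such condition is needed, since (3) can define an empty class. A Laplace or gamma density can serve as $f_*$ for suitable constants.

**Assumption 3.4** *The law of $x$, called the design, is fixed and known, with $|x|\le1$, $Ex=0$ and $Ex^2>0$.*

The next assumption replaces $\sqrt n$-consistency. Put $M_0^2=12+8\int z^2f_*(z)\,dz$. An *envelope* is a nonincreasing function $\Psi$ on $(0,\infty)$ such that $\Psi=1$ on $(0,M_0]$ and $M^2\Psi(M)$ is nondecreasing.

**Assumption 3.5** *For a given $B\in[n^{-1/2},1]$ and a given envelope $\Psi$,*

$$
|\beta|\le B,\qquad E\min(1,u^2/M^2)\le\Psi(M)\quad\text{for all }M>0.
$$

The first condition describes a preliminary value of the slope, accurate to within $B$, whose fitted values have been subtracted from $y$. The second is a tail bound. It is vacuous when $\Psi\equiv1$, as in Horrace and Parmeter's class of targets.

An envelope is continuous, so $n\Psi(M)=M^2$ has a unique root $M_n\ge1$. Define

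$$
r_n=\Psi(M_n),\qquad \rho_n=\min(B,r_n),\qquad L_n=\ln(e/\rho_n),\qquad L_n^*=L_n+\ln\ln n.\tag{4}
$$

Since $r_n^2=M_n^2\Psi(M_n)/n\ge1/n$, we have $n^{-1/2}\le\rho_n\le1$. The minimax risks are

$$
\mathcal R_n^f=\inf_{\hat f}\sup E\|\hat f-f_u\|^2,\qquad \mathcal R_n^\sigma=\inf_{\hat\sigma^2}\sup E(\hat\sigma^2-\sigma^2)^2,
$$

with suprema over all slopes and joint laws that satisfy Assumptions 3.1–3.5. The constants $c$, $C$ and those implied by $\lesssim$ and $\asymp$ may depend on the fixed quantities in Assumptions 3.2–3.4. They do not depend on $n$, $B$ or $\Psi$. We take $n$ larger than a constant of the same kind.

Let $D(s)=1-|h_x(s)|^2$. The design is *lattice* if it is supported on a translate of $d\mathbb Z$ for some $d>0$. It is *nonresonant* if $D(s)\ge c|s|^{-\nu}$ for some $\nu\ge0$ and all $|s|\ge1$. This is a weak Cramér condition (cf. Angst and Poly, 2017). Every design with an absolutely continuous component satisfies it.

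We use five lemmas. For a function $Q(x,e)$, a prime denotes the derivative in $e$, and $EQ$ is the average over $x$. The first lemma shows how little pairwise independence restricts the conditional law of the error.

**Lemma 3.1** *There is a constant $c_0>0$ with the following property. Let $f$ be a density and $\sigma^2\in\Sigma$. Let $Q(x,e)$ be measurable and continuously differentiable in $e$, with*

$$
\int Q(x,e)\,de=0,\qquad EQ(x,e)=0,\qquad |Q(x,e)|+|Q'(x,e)|\le c_0f(z)\ \text{ whenever }|z-e|\le1.
$$

*Then there is a pairwise independent triple with the given design, $f_u=f$ and $v\sim N(0,\sigma^2)$, for which the density of $\varepsilon$ given $x$ is $f*\phi_\sigma+Q'(x,\cdot)$.*

The second lemma is the main construction. Let $w(z)=(2/\pi)(1+z^2)^{-2}$. Case K keeps the variance fixed. Case U changes it and requires $\underline\sigma<\bar\sigma$.

**Lemma 3.2** *There are constants $a,\omega_0>0$ such that the following holds for $\omega\ge\omega_0$ and $b=e^{-a\omega^2}$, with all constants independent of $\omega$. In each of cases K and U there are densities $f_0,f_1$, variances $\sigma_0^2,\sigma_1^2\in\Sigma$ and a measurable function $q(x,e)$, smooth in $e$, such that:*

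*(i) $f_i\asymp w$, $\int z^2f_i\le M_0^2/2$, and $f_i$ satisfies (3) strictly.*

*(ii) In case K, $\sigma_1=\sigma_0$ and $\|f_1-f_0\|^2\gtrsim\omega^{1-2\delta}$. In case U, $\sigma_1^2-\sigma_0^2\asymp\omega^{-2}$ and $\|f_1-f_0\|^2\gtrsim R(\omega^2)$.*

*(iii) $\int q(x,e)\,de=0$, $Eq(x,e)=0$ and $|q(x,e)|+|q'(x,e)|\lesssim b\,w(e)$.*

*(iv) With $g_i=f_i*\phi_{\sigma_i}$, the function*

$$
\Delta(e)=g_1(e)-E\big[g_0(e+bx)+q'(x,e+bx)\big]\tag{5}
$$

*vanishes identically in case K, and also in case U if the design is nonresonant. In all cases $|\Delta|\lesssim e^{-c/b^2}w$.*

When $\Delta=0$, residuals from the first model, computed with slope error $b$, have exactly the law of the true errors in the second. The slope error is exponentially small in $\omega^2$, while the targets differ by a power of $\omega$.

The other three lemmas supply the upper bounds. Write $[y]_M=\max(-M,\min(y,M))$.

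**Lemma 3.3** *Let $\hat\beta$ be the point of $[-B,B]$ nearest to $(nEx^2)^{-1}\sum_jx_j[y_j]_{M_n}$. Under Assumptions 3.1–3.5, $E(\hat\beta-\beta)^2\lesssim\rho_n^2$.*

For a trial slope $b$ let $\hat h_b(t)=n^{-1}\sum_je^{it(y_j-bx_j)}$. Given $\hat\beta$, $\hat\sigma^2$ and a cutoff $\omega$, put

$$
\hat f(z)=\frac1{2\pi}\int_{-\omega}^{\omega}e^{-itz+\hat\sigma^2t^2/2}\,\hat h_{\hat\beta}(t)\,dt.\tag{6}
$$

An estimator $\hat\sigma^2$ with values in $\Sigma$ has *precision* $\Lambda$ if $P(|\hat\sigma^2-\sigma^2|>C/\Lambda)\le Ce^{-\Lambda}$.

**Lemma 3.4** *Let Assumptions 3.1–3.4 hold, and let $\hat\beta$ be any estimator with $E(\hat\beta-\beta)^2\lesssim\rho^2$, where $n^{-1/2}\le\rho\le1$. Put $L=\ln(e/\rho)$ and $\omega^2=T^2+L/(2\bar\sigma^2)$.*

*(i) The point of $\Sigma$ nearest to $-2\omega^{-2}\ln\big(\omega^\delta|\hat h_{\hat\beta}(\omega)|\big)$ has precision $L$.*

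*(ii) If $\hat\sigma^2$ has precision $\Lambda\ge L$, then $E(\hat\sigma^2-\sigma^2)^2\lesssim\Lambda^{-2}$ and $E\|\hat f-f_u\|^2\lesssim L^{1/2-\delta}+R(\Lambda)$. The term $R(\Lambda)$ is absent if the variance is known.*

**Lemma 3.5** *If the design is lattice, there is an estimator of $\sigma^2$ with precision $\ln\ln n$, uniformly under Assumptions 3.1–3.4 and $|\beta|\le1$.*

Together the lemmas give our main result.

**Theorem 3.1** *Let Assumptions 3.1–3.5 hold.*

*(a) If the variance is known, then for every design $\mathcal R_n^f\asymp L_n^{1/2-\delta}$.*

*(b) If the variance is unknown, then for every design*

$$
L_n^{1/2-\delta}+R(L_n^*)\lesssim\mathcal R_n^f\lesssim R(L_n),\qquad (L_n^*)^{-2}\lesssim\mathcal R_n^\sigma\lesssim L_n^{-2}.
$$

*In particular $\mathcal R_n^f\asymp R(L_n)$ whenever $\delta<5/2$ or $L_n\gtrsim\ln\ln n$.*

*(c) If the variance is unknown and the design is nonresonant, then $\mathcal R_n^f\asymp R(L_n)$ and $\mathcal R_n^\sigma\asymp L_n^{-2}$.*

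*(d) If the variance is unknown and the design is lattice, then $\mathcal R_n^f\asymp L_n^{1/2-\delta}+R(L_n^*)$ and $\mathcal R_n^\sigma\asymp(L_n^*)^{-2}$.*

Heavy tails serve one purpose in the lower bound: they prevent the slope from being re-estimated. They are not needed against procedures that see only the preliminary residuals, which in our normalization are $y_1,\dots,y_n$.

**Theorem 3.2** *Let Assumptions 3.1–3.5 hold, and restrict the infima in the minimax risks to functions of $y_1,\dots,y_n$. Then parts (a)–(c) of Theorem 3.1 hold with $\rho_n$ replaced by $B$. This is true for every envelope, including $\Psi(M)=\min(1,M_0^2/M^2)$, which imposes $Eu^2\le M_0^2$.*

Under a stronger independence assumption, no first-stage rate has to be assumed.

**Theorem 3.3** *Let Assumptions 3.1–3.4 hold, let $|\beta|\le1$, and suppose also that $x$ is independent of $u+v$. Then some estimator has $E\|\hat f-f_u\|^2\lesssim R(\ln n)$ uniformly, with no tail bound on $u$.*

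## 4 Behavior of the rates in examples

Suppose that the variance is unknown. For a small enough $p>0$, the function $L^pR(L)$ is nonincreasing on $[1,\infty)$. Hence $R(L_n^*)=O(R(\ln n))$ forces $L_n$ to be at least a constant multiple of $\ln n$. Theorem 3.1(b) therefore gives, for every design,

$$
\mathcal R_n^f=O\big(R(\ln n)\big)\quad\Longleftrightarrow\quad\rho_n=O(n^{-\kappa})\ \text{ for some }\kappa>0.\tag{7}
$$

With no tail bound, $\rho_n=B$. Thus Horrace and Parmeter's exponent $1/2$ can be replaced by any positive number, but the first stage must remain polynomial.

With $B=1$ and a fixed envelope, the condition in (7) holds exactly when $\Psi(M)=O(M^{-\alpha})$ for some $\alpha>0$. Such a bound gives $r_n=O(n^{-\alpha/(\alpha+2)})$, and the converse follows from $\Psi(\sqrt n)\le r_n$.

The table lists orders of the minimax MISE for $\delta=2$, the smoothness of the Laplace density, and for $\delta=4$. The entries hold for every design. In each row only one of the two restrictions is imposed, and $0<\kappa\le1/2$, $0<\alpha\le2$, $0<\gamma<1$ and $p>0$ are fixed.

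| Slope accuracy $B$ | or order of $\Psi(M)$ | $L_n$ | $\delta=2$ | $\delta=4$ |
|---|---|---|---|---|
| $n^{-\kappa}$ | $M^{-\alpha}$ | $\ln n$ | $(\ln n)^{-3/2}$ | $(\ln n)^{-2}$ |
| $e^{-(\ln n)^\gamma}$ | $e^{-(\ln M)^\gamma}$ | $(\ln n)^\gamma$ | $(\ln n)^{-3\gamma/2}$ | $(\ln n)^{-2\gamma}$ |
| $(\ln n)^{-p}$ | $(\ln M)^{-p}$ | $\ln\ln n$ | $(\ln\ln n)^{-3/2}$ | $(\ln\ln n)^{-2}$ |
| $1$ | $1$ | $1$ | $1$ | $1$ |

By part (a), the last row persists when the variance is known. So if the first-stage assumption is deleted, then at each fixed $\sigma$ no estimator is consistent uniformly over targets, bounded slopes and pairwise independent joint laws.

Below the third row the design matters. With $B=1$ and $\Psi\equiv1$, the risk $\mathcal R_n^\sigma$ has order one for a uniformly distributed regressor and order $(\ln\ln n)^{-2}$ for a centered dummy. The density can be affected too. If $\delta=4$, $\Psi\equiv1$ and $B=1/\ln\ln n$, the minimax MISE has order $(\ln\ln\ln n)^{-2}$ for the uniform regressor and $(\ln\ln\ln n)^{-7/2}$ for the dummy.

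## 5 Conclusions

In the pairwise independent error component model, the logarithm of the first-stage accuracy takes the place of the logarithm of the sample size, apart from the correction for lattice designs. Horrace and Parmeter's rate therefore survives any polynomial first stage. A merely logarithmic first stage turns it into an iterated logarithm, unless a tail bound allows the slope to be improved. Assuming that the regressor is independent of the whole error removes the difficulty.

We have not determined the constants in these rates. For designs that are neither lattice nor nonresonant, the bounds of Theorem 3.1(b) can also leave a gap when $L_n=o(\ln\ln n)$.

## Appendix: Proofs of Lemmas and Theorems

Write $\mathcal Fk(t)=\int e^{itz}k(z)\,dz$ and $w_M(z)=w(z/M)/M$. The density $w$ has second moment one, and $\mathcal Fw(t)=(1+|t|)e^{-|t|}$. For $M\ge1$,

$$
w_M(z+s)\le4(1+s^2)^2w_M(z),\qquad |w_M'|\le2w_M/M,\qquad |\mathcal Fw_M(t)|\lesssim|t|^{-\delta}.\tag{8}
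$$

Put $\|f\|_w=\sup|f|/w$ and $N(k)=\int(1+z^2)^2|k(z)|\,dz$. Then

$$
\|f*k\|_w\le4\|f\|_wN(k),\qquad N(k)\lesssim\max_{0\le j\le5}\|(\mathcal Fk)^{(j)}\|.\tag{9}
$$

The first bound follows from (8), and the second from the Cauchy–Schwarz inequality and Plancherel's identity. If $\tilde x$ is an independent copy of $x$, then

$$
D(s)=E[1-\cos(s(x-\tilde x))]\gtrsim s^2\qquad(|s|\le1).\tag{10}
$$

### Proof of Lemma 3.1

Fix a smooth density $k$ supported in $[-1,1]$. Given $x$, let $(u,v)$ have density

$$
f(u)\phi_\sigma(v)+Q'(x,u+v)k(v)+Q(x,u+v)k'(v).
$$

This is nonnegative if $c_0$ is small, because $\phi_\sigma$ is bounded below on $[-1,1]$ uniformly over $\Sigma$.

The perturbation equals $\partial_v[Q(x,u+v)k(v)]$, so its integral over $v$ is zero. Its integral over $u$ is zero because $Q$ and $Q'$ are integrable and $\int Q=\int Q'=0$. Its average over $x$ is zero because $EQ=0$ and, by dominated convergence, $EQ'=0$. These three facts give the stated marginals and the three pairwise independences. Finally, its integral along $u+v=e$ is $Q'(x,e)\int k+Q(x,e)\int k'=Q'(x,e)$. ∎

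### Proof of Lemma 3.2

Let $f_0$ be a fixed mixture of $f_*$ and $w$, with a positive weight on $w$ so small that (3) still holds strictly. Then $f_0\asymp w$. Put $h_0=\mathcal Ff_0$, $\sigma_0=\underline\sigma$ and $a=\sigma_0^2/52$. We choose a small constant $\mu>0$ first and a large $\omega_0\ge\max(1,2T)$ afterwards. Note that $b\omega\to0$ as $\omega\to\infty$.

Fix a smooth even function $\zeta$ with values in $[0,1]$, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Define

$$
\begin{aligned}
\text{case K:}&\quad\psi(s)=\mu\{\zeta(s/2)-\zeta(s)\},&&\eta=0,\\
\text{case U:}&\quad\psi(s)=\zeta(s)(e^{\mu s^2/2}-1),&&\eta=\mu/\omega^2.
\end{aligned}
$$

Let $\sigma_1^2=\sigma_0^2+\eta$, which lies in $\Sigma$ for large $\omega_0$, and let

$$
\gamma(t)=\{1+\psi(t/\omega)\}e^{-\eta t^2/2}-1.
$$

In both cases $0\le\psi\le C\mu$, the function $\gamma$ vanishes for $|t|\le\omega$, and $\gamma$ and its first five derivatives are bounded uniformly in $\omega$. In case K, $\gamma$ also vanishes for $|t|\ge4\omega$.

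*Step 1: a multiplier of modulus close to one.* Under independence, a slope error would multiply $h_0$ by $h_x(-bt)$, which may violate (3). We avoid this by assigning higher frequencies to ever smaller parts of the design.

Start from $I_0=[-1,1]$ and repeatedly choose the closed quarter of largest probability. This gives nested intervals $I_l$ of length $2\cdot4^{-l}$ with $P(x\in I_l)\ge4^{-l}$. Let $x_*$ be their common point. Put $\zeta_0(t)=\zeta(t/\omega)$ and

$$
\zeta_l(t)=\zeta(2^{-l}t/\omega)-\zeta(2^{1-l}t/\omega)\qquad(l\ge1).
$$

Then $\sum_l\zeta_l=1$, and for $l\ge1$ the function $\zeta_l$ is supported in $2^{l-1}\omega\le|t|\le2^{l+1}\omega$. Define

$$
\kappa(x,t)=\sum_{l\ge0}\zeta_l(t)\frac{1\{x\in I_l\}}{P(x\in I_l)},\qquad m(t)=E[\kappa(x,t)e^{-itbx}]=\sum_{l\ge0}\zeta_l(t)E[e^{-itbx}\mid x\in I_l].
$$

We have $E\kappa=1$, and $\kappa=1$ for $|t|\le\omega$. The derivatives of $m$ of orders zero to five are uniformly bounded. Those of $\kappa$ in $t$ are at most $C(1+t^2)$.

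Let $\mathcal FK_l=\zeta_l$. Each $K_l$ has the form $2^l\omega K^\circ(2^l\omega z)$ for one of two fixed Schwartz functions $K^\circ$, so $N(K_l')\lesssim2^l\omega$. Now

$$
m(t)=e^{-itbx_*}\{1+\mathcal FK(t)\},\qquad K=\sum_{l\ge0}E\big[K_l(\cdot+b(x-x_*))-K_l\mid x\in I_l\big].
$$

Here $\int K=0$ and

$$
N(K)\lesssim\sum_{l\ge0}b\,4^{-l}\,2^l\omega\lesssim b\omega.
$$

In particular $\big||m|-1\big|\lesssim b\omega$.

*Step 2: the second target.* Define $f_1$ by

$$
\mathcal Ff_1(t)=h_1(t)=h_0(t)\,m(t)\,\{1+\psi(t/\omega)\}.
$$

By (9) and scaling, $\psi(\cdot/\omega)=\mathcal FJ$ for a real function $J$ with $\int J=0$ and $N(J)\le C\mu$. Thus $f_1$ is a translate, by at most $b$, of

$$
f_0+f_0*K+f_0*J+f_0*K*J.
$$

This function integrates to one. By (9) it lies between $f_0/2$ and $2f_0$ when $\mu$ is small and $\omega_0$ is large. Hence $f_1$ is a density, $f_1\asymp w$, and $\int z^2f_i\le4\int z^2f_0+2\le M_0^2/2$ for $i=0,1$. The modulus of $m(t)\{1+\psi(t/\omega)\}$ is within $C(\mu+b\omega)$ of one, so (3) holds strictly and uniformly in $\omega$. This proves (i).

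Next, $|h_1|-|h_0|\ge|h_0|\{\psi(t/\omega)-Cb\omega\}$, so

$$
\sqrt{2\pi}\,\|f_1-f_0\|\ge\|h_0\,\psi(\cdot/\omega)\|-Cb\omega.
$$

In case K, (3) gives $\|h_0\psi(\cdot/\omega)\|^2\gtrsim\omega^{1-2\delta}$. In case U we have $\psi(s)\ge\mu s^2/2$ on $[-1,1]$, so

$$
\|h_0\,\psi(\cdot/\omega)\|^2\gtrsim\omega^{-4}\int_T^\omega t^{4-2\delta}\,dt\gtrsim R(\omega^2).
$$

Since $b\omega$ is exponentially small, (ii) follows.

*Step 3: the dependence on $x$.* If the design is nonresonant, put $\xi\equiv1$. Otherwise put $\xi(t)=\zeta(2bt)$ and $\nu=0$. By (10) and the definition of nonresonance,

$$
D(bt)\gtrsim b^2|t|^{-\nu}\quad\text{on the support of }\gamma\xi.\tag{11}
$$

Define

$$
A(x,t)=\kappa(x,t)-1+m(t)\gamma(t)\xi(t)\,\frac{e^{itbx}-h_x(bt)}{D(bt)},
$$

where the last term is zero off that support. The fraction has mean zero, and its product with $e^{-itbx}$ has mean one. Therefore

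$$
EA(x,t)=0,\qquad E\big[\{1+A(x,t)\}e^{-itbx}\big]=m(t)\{1+\gamma(t)\xi(t)\}.\tag{12}
$$

Moreover $A$ is smooth in $t$, vanishes for $|t|\le\omega$, and satisfies $A(x,-t)=\overline{A(x,t)}$. The derivatives of $D$ of orders up to five are bounded, because $|x|\le1$. So (11) gives

$$
|\partial_t^jA(x,t)|\lesssim b^{-12}|t|^{6\nu+2}\qquad(0\le j\le5).
$$

Define real functions $k_x$ and $q$ by

$$
\mathcal Fk_x(t)=e^{-\sigma_0^2t^2/2}A(x,t)/(-it),\qquad q(x,\cdot)=f_0*k_x.
$$

By (9) and the choice of $a$,

$$
N(k_x)+N(k_x')\lesssim b^{-12}e^{-\sigma_0^2\omega^2/4}=b.
$$

Another use of (9) gives the bound in (iii). The identities in (iii) follow from $\mathcal Fk_x(0)=0$ and $EA=0$.

*Step 4: the remainder.* The Fourier transform of $g_0+q'(x,\cdot)$ is $h_0e^{-\sigma_0^2t^2/2}(1+A)$, and that of $g_1$ is $h_0e^{-\sigma_0^2t^2/2}m(1+\gamma)$. By (12),

$$
\mathcal F\Delta=h_0\,e^{-\sigma_0^2t^2/2}\,m\,\gamma\,(1-\xi).
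$$

This is zero for a nonresonant design. In general it is supported in $|t|\ge1/(2b)$, so it is zero in case K once $8b\omega\le1$. In the remaining case, (9) gives $\|\Delta\|_w\lesssim e^{-\sigma_0^2/(16b^2)}$. ∎

### Proof of Lemma 3.3

Write $M=M_n$ and $s=\beta x+v$. Since $x$ is independent of $u$ and of $v$, we have $E(x[u]_M)=0$ and $E(xs)=\beta Ex^2$. Also

$$
\big|[u+s]_M-[u]_M-s\big|\le|s|\,1\{|u|+|s|>M\}\le(1+|v|)1\{|u|>M/2\}+\frac{4(1+|v|)^3}{M^2}.
$$

Now $u$ is independent of $v$, $P(|u|>M/2)\le4r_n$ and $M^{-2}\le r_n$. So the bias before projection is $O(r_n)$.

Because $[y]_M^2\le2\min(u^2,M^2)+2s^2$, the variance is $O((M^2r_n+1)/n)=O(r_n^2)$. Projection onto $[-B,B]$ does not increase the error and bounds it by $2B$. ∎

### Proof of Lemma 3.4

Since $|\hat h_{\hat\beta}(t)-\hat h_\beta(t)|\le|t||\hat\beta-\beta|$ and $E|\hat h_\beta(t)-h_\varepsilon(t)|^2\le1/n$,

$$
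E|\hat h_{\hat\beta}(t)-h_\varepsilon(t)|^2\lesssim(1+t^2)e^{-2L}.\tag{13}
$$

Also $h_\varepsilon(t)=h_u(t)e^{-\sigma^2t^2/2}$, $\omega^2\asymp L$ and $e^{\bar\sigma^2\omega^2}\asymp e^{L/2}$.

(i) By (3), (13) and Markov's inequality, $|\hat h_{\hat\beta}(\omega)-h_\varepsilon(\omega)|$ exceeds $|h_\varepsilon(\omega)|/2$ with probability at most $CL^{1+\delta}e^{-3L/2}\lesssim e^{-L}$. Otherwise $\omega^\delta e^{\sigma^2\omega^2/2}|\hat h_{\hat\beta}(\omega)|$ lies in $[C_1/2,\,3C_2/2]$, and the estimator has error at most $C/\omega^2$.

(ii) The bound for $\hat\sigma^2$ is immediate. By Plancherel's identity, $2\pi\|\hat f-f_u\|^2$ is at most

$$
\int_{|t|>\omega}|h_u|^2+2e^{\bar\sigma^2\omega^2}\int_{-\omega}^\omega|\hat h_{\hat\beta}-h_\varepsilon|^2+2\int_{-\omega}^\omega|h_u|^2\big(e^{(\hat\sigma^2-\sigma^2)t^2/2}-1\big)^2.
$$

By (3) and (13), the first two terms have expectation $O(L^{1/2-\delta})$. The third is zero if the variance is known. On the event $|\hat\sigma^2-\sigma^2|\le C/\Lambda$ it is at most

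$$
C\Lambda^{-2}\int_0^\omega t^4|h_u(t)|^2\,dt\lesssim R(\Lambda),
$$

because $\omega^2\lesssim\Lambda$. On the complement it is at most $Ce^{L/2}$, which contributes $O(e^{-\Lambda/2})=O(R(\Lambda))$ to the expectation. ∎

### Proof of Lemma 3.5

Let $S=\sqrt{\ln n}/(2\bar\sigma)$. Call $(b,s)\in[-1,1]\times\Sigma$ *feasible* if

$$
C_1/2\le t^\delta e^{st^2/2}|\hat h_b(t)|\le2C_2\tag{14}
$$

for all $t\in[T,S]$ outside a set of Lebesgue measure at most $n^{-1/4}$. By Fatou's lemma, feasibility is a closed condition jointly in $(b,s)$ and the data. Let $\hat\sigma^2$ be the smallest $s$ in a feasible pair, or $\underline\sigma^2$ if there is none.

On $[T,S]$ we have $|h_\varepsilon(t)|\ge C_1S^{-\delta}n^{-1/8}$. So at each $t$ the true pair $(\beta,\sigma^2)$ violates (14) with probability $O(S^{2\delta}n^{-3/4})$. By Fubini's theorem and Markov's inequality, it is infeasible with probability $O(S^{2\delta+1}n^{-1/2})=O(1/\ln n)$.

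It remains to show that any two feasible pairs $(b,s)$ and $(b',s')$ satisfy $|s-s'|\lesssim1/\ln\ln n$. Put $\ell=|b-b'|\le2$. For each integer $k$, the number $e^{2\pi ikx_j/d}$ is the same for all $j$. Hence

$$
\big||\hat h_b(t)|-|\hat h_{b'}(t)|\big|\le|t\ell-2\pi k/d|.\tag{15}
$$

Suppose first that $\ell\ge8\pi/(dS)$. Then some $t_*\in[S/2,3S/4]$ has $t_*\ell\in(2\pi/d)\mathbb Z$. Choose $t\in[t_*,t_*+3n^{-1/4}]$ at which both pairs satisfy (14). The two moduli differ by at most $6n^{-1/4}$, and each is at least $cS^{-\delta}n^{-1/8}$.

Suppose instead that $\ell<8\pi/(dS)$. Put $t_1=\sqrt{\ln S}/\bar\sigma$ and choose $t\in[t_1/2,t_1]$ at which both pairs satisfy (14). By (15) with $k=0$, the moduli differ by at most $Ct_1/S$. Each is at least $ct_1^{-\delta}S^{-1/2}$.

In both cases, for large $n$, the moduli are within a factor of two of each other and $t^2\gtrsim\ln\ln n$. Then (14) gives $|s-s'|\le2t^{-2}\ln(8C_2/C_1)\lesssim1/\ln\ln n$. ∎

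### Proof of Theorem 3.1

*Upper bounds.* Apply Lemmas 3.3 and 3.4 with $\rho=\rho_n$ and $\Lambda=L_n$, noting that $L^{1/2-\delta}\le R(L)$ for $L\ge1$. For a lattice design with $L_n<\ln\ln n$, use the variance estimator of Lemma 3.5 instead. Thus for lattice designs we may take $\Lambda=\max(L_n,\ln\ln n)\asymp L_n^*$.

*Lower bounds.* We use Lemma 3.2 in three ways, with $C_0$ a large constant:

1. case K with $\omega^2=C_0L_n$, for any design;
2. case U with $\omega^2=C_0L_n^*$, for any design;
3. case U with $\omega^2=C_0L_n$, for a nonresonant design.

Since $L_n\ge1$, a large $C_0$ ensures that $\omega\ge\omega_0$, that $b\le\rho_n^4$, and that $b$ is below any prescribed constant. In the second use, $b\le1/\ln n$ as well. So in all three, $\|\Delta\|_w\lesssim1/n$.

*Step 1: the targets.* Put $M=M_n$, $\theta=\sqrt b$ and

$$
\bar f_i=(1-\theta)f_i+\theta w_M\qquad(i=0,1).
$$

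Note that $\theta\le b^{1/4}r_n\le r_n/2$. By Lemma 3.2(i) and (8), both densities satisfy (3) when $b$ is small.

The tail bound is trivial at arguments $M'\le M_0$. For $M'>M_0$, the two monotonicity properties of $\Psi$ give

$$
\int\min\Big(1,\frac{z^2}{M'^2}\Big)\bar f_i(z)\,dz\le\frac{M_0^2}{2M'^2}+\frac{\Psi(M)}2\min\Big(1,\frac{M^2}{M'^2}\Big)\le\Psi(M').
$$

*Step 2: the joint laws.* Define

$$
W(x,e)=\int_0^{bx}g_0(e+s)\,ds+q(x,e+bx)-bx\,w_M(e),
$$

$$
Q_0=(1-\theta)q,\qquad Q_1=(1-\theta)(W-EW).
$$

We have $\int W\,de=bx+0-bx=0$. So both $Q_i$ have zero integral and zero mean. By (9), $|g_0|+|g_0'|\lesssim w$. With (8) and Lemma 3.2(iii), this gives, for $|z-e|\le1$,

$$
|Q_i(x,e)|+|Q_i'(x,e)|\lesssim b\{w(e)+w_M(e)\}\lesssim\sqrt b\,\bar f_i(z).
$$

For small $b$, Lemma 3.1 therefore applies to $(\bar f_i,\sigma_i^2,Q_i)$. Let hypothesis 0 use the first of these laws with $\beta=0$. Let hypothesis 1 use the second with $\beta=b\le B$. Both satisfy Assumptions 3.1–3.5.

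*Step 3: the distance between the hypotheses.* Under hypothesis 0 the density of $y$ given $x$ is

$$
p_0(y\mid x)=(1-\theta)\{g_0(y)+q'(x,y)\}+\theta(w_M*\phi_{\sigma_0})(y)\gtrsim w(y)+\theta w_M(y).
$$

By (5) and $Ex=0$, we have $EW'=g_1-\Delta-g_0$. Hence

$$
(g_1+W'-EW')(e)=g_0(e+bx)+q'(x,e+bx)+\Delta(e)-bx\,w_M'(e).
$$

Under hypothesis 1 we substitute $e=y-bx$, and obtain

$$
\begin{aligned}
p_1(y\mid x)-p_0(y\mid x)={}&(1-\theta)\{\Delta(y-bx)-bx\,w_M'(y-bx)\}\\
&+\theta\{(w_M*\phi_{\sigma_1})(y-bx)-(w_M*\phi_{\sigma_0})(y)\}.
\end{aligned}
$$

By (8), $|w_M(y+s)-w_M(y)|\lesssim|s|(1+s^2)^2w_M(y)/M$. So each convolution in the last line differs from $w_M(y)$ by $O(w_M(y)/M)$. It follows that $|p_1-p_0|\lesssim w/n+\theta w_M/M$. Since $r_n/M^2=1/n$,

$$
E\int\frac{(p_1-p_0)^2}{p_0}\,dy\lesssim\frac1{n^2}+\frac\theta{M^2}\le\frac1{n^2}+\frac{b^{1/4}}n.
$$

For large $C_0$ and $n$, the left side is at most $(\ln2)/n$. The $\chi^2$ divergence between the two laws of the sample is then at most one, and their total variation distance is at most $1/2$.

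*Step 4: conclusion.* Suppose that a parameter differs by $\ell$ in norm between the hypotheses. The two squared errors of any estimator sum to at least $\ell^2/2$. Integrating against the minimum of the two sample densities shows that one of its risks is at least $\ell^2/8$.

We have $\|\bar f_1-\bar f_0\|\ge\|f_1-f_0\|/2$. By Lemma 3.2(ii), the first use gives $\mathcal R_n^f\gtrsim L_n^{1/2-\delta}$, whether or not the variance is known. The second gives $\mathcal R_n^f\gtrsim R(L_n^*)$ and $\mathcal R_n^\sigma\gtrsim(L_n^*)^{-2}$. The third gives $\mathcal R_n^f\gtrsim R(L_n)$ and $\mathcal R_n^\sigma\gtrsim L_n^{-2}$. These are all the stated lower bounds. ∎

### Proof of Theorem 3.2

For the upper bounds, use Lemma 3.4 with $\hat\beta=0$ and $\rho=B$. The resulting estimators depend only on $y_1,\dots,y_n$.

For the lower bounds, make the same three choices in Lemma 3.2, now with $L_n=\ln(e/B)$. Under hypothesis 0, take $\beta=-b$ and the law that Lemma 3.1 assigns to $(f_0,\sigma_0^2,q)$. Under hypothesis 1, take $\beta=0$ and mutually independent $x,u,v$ with target $f_1$ and variance $\sigma_1^2$. By Lemma 3.2(i), both satisfy Assumption 3.5 for every envelope.

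By (5), the densities of $y$ are $g_1-\Delta$ and $g_1$. Since $g_1\gtrsim w$, we have $\int\Delta^2/g_1\lesssim n^{-2}$. Step 4 of the preceding proof now applies. ∎

### Proof of Theorem 3.3

Let $\hat\beta$ be the smallest maximizer over $b\in[-1,1]$ of $\hat H(b)=\int_T^{T+1}|\hat h_b(t)|\,dt$. Since $x$ is independent of $\varepsilon$, the population criterion is

$$
H(b)=\int_T^{T+1}|E\hat h_b(t)|\,dt=\int_T^{T+1}|h_\varepsilon(t)|\,|h_x(t(\beta-b))|\,dt.
$$

By (3), $|h_\varepsilon|$ is bounded below on $[T,T+1]$. Also $1-|h_x|\ge D/2$. Hence

$$
H(\beta)-H(b)\gtrsim\int_T^{T+1}D(t(\beta-b))\,dt\gtrsim(\beta-b)^2.
$$

For $|\beta-b|\le1/(T+1)$ the last step follows from (10). For $1/(T+1)\le|\beta-b|\le2$ it follows by compactness, since $D$ is analytic and has isolated zeros.

Fix $t\in[T,T+1]$ and put $Z(b)=\hat h_b(t)-E\hat h_b(t)$. Both $Z(b)$ and $dZ/db$ are centered averages of bounded independent variables, and

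$$
\sup_{|b|\le1}|Z|\le\int_{-1}^1\big(|Z|+|dZ/db|\big)\,db.
$$

Therefore $E\sup_b|\hat H-H|\lesssim n^{-1/2}$. Since $H(\beta)-H(\hat\beta)\le2\sup_b|\hat H-H|$, we obtain $E(\hat\beta-\beta)^2\lesssim n^{-1/2}$. Lemma 3.4 with $\rho=n^{-1/4}$ and $\Lambda=L\asymp\ln n$ completes the proof. ∎
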